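# The value of observation in restless bandits with restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless bandits with restarts under the two observation models of Akbarzadeh and Mahajan: an arm is either never observed (model A), or observed only just after it is restarted (model B). For monotonically deteriorating arms, we ask what fraction of the cost saved by a fully informed operator can be saved in each model. For model A, the worst-case fraction is exactly $1-e^{-q}$, where $q$ is the probability that a restart is perfect. This holds whenever one arm is served at a time, and for any number of servers under either of two simple conditions. For model B, the fraction is at least $1/2$, however poor the restarts are. Its worst case tends to $1-1/e$ in large systems with long horizons, but a four-arm instance falls strictly below $1-1/e$.

## 1. Introduction

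In machine maintenance, sensor management and health care delivery, an operator must share a few servers among many deteriorating units. Such problems are commonly modeled as restless bandits [3]. When service returns a unit to a fixed distribution, the bandit has the *restart property*.

Akbarzadeh and Mahajan proved that restart bandits are indexable when fully observed [2], and also under two partial observation models [1]. In model A nothing is observed. In model B the state of an arm is seen once, immediately after each restart. Threshold results for a single arm of the second kind were recently extended to Borel state spaces [4].

These works take the observation model as given. An operator deciding whether to install sensors needs to compare the models instead. *How much can be lost by using model A or model B in place of continuous monitoring?* We are not aware of an earlier worst-case answer.

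Related comparisons exist for a single process. Event-triggered and periodic sampling are compared in [5], and condition-based and time-based maintenance are compared numerically in [6]. Passage times of monotonically deteriorating chains are new better than used [8], and any such lifetime $T$ satisfies $\mathbb E\min\{T,\mathbb ET\}\ge(1-1/e)\mathbb ET$ [7]. These results do not involve arms competing for servers.

The constants $1-1/e$ and $1/2$ also occur as adaptivity gaps in stochastic submodular optimization [9, 10, 11]. There, an item is observed only when it is selected, and selecting it never hurts. Here, the informed operator sees every failure for free, and a restart can destroy a good state. Approximation results for restless and recharging bandits [12, 13, 14] compare policies that have the same information.

Our contributions are as follows.

- For model A, we give a schedule that keeps a fraction $1-e^{-q}$ of the fully observed optimum, for every discount factor and heterogeneous arms. The constant is sharp. With several servers, we require either a flat service fee or replicated arms. Without these conditions we obtain $q/(1+q)$.
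- For model B, we prove the guarantee $1/2$ with no condition on the restart distribution. It holds under arbitrary scheduling constraints, and is sharp when the number of servers varies with time.
- We show that the sharp constant for model B in large, long-lived systems is $1-1/e$, and that this constant fails for general instances.

Three techniques are borrowed. Interleaving randomly shifted arithmetic progressions, and comparing the resulting gaps with a Poisson variable, is due to Kleinberg and Immorlica [13] for one server. Running an adaptive policy on simulated outcomes is used in [10, 11]. Following independent virtual single-arm processes is used in [14, 15].

Section 2 formulates the problem and Section 3 states the results. The guarantees are proved in Section 4, and the worst-case instances are given in Section 5. Section 6 concludes.

### 1.1 Notations and definitions

Superscripts index arms and are dropped when the arm is fixed. We write $\mathbb I$ for the indicator function and $N_\lambda$ for a Poisson variable with mean $\lambda$. A transition matrix $P$ is *stochastic monotone* if $P\varphi$ is non-increasing whenever $\varphi$ is.

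We write $Y\le_{cx}Z$ if $\mathbb E\chi(Y)\le\mathbb E\chi(Z)$ for all convex $\chi$. We use two standard facts.

- **(F1)** A sum of independent Bernoulli variables with total mean $\lambda$ is $\le_{cx}N_\lambda$. Summands identically equal to one are allowed. Moreover, $\le_{cx}$ is preserved by independent sums.
- **(F2)** $N_{m\lambda}/m\le_{cx}N_\lambda$, since the left side is an average of $m$ copies of the right side.

## 2. Model and problem formulation

### 2.1 Restless bandit process with restart

There are $n$ independently evolving arms, of which exactly $m$ are activated at each time $t\ge0$, where $1\le m<n$. Arm $i$ has state $X^i_t\in\{1,\dots,d^i\}$, ordered from pristine to ruined. Under the passive action $A^i_t=0$, it moves according to a matrix $P^i$. Under the active action $A^i_t=1$, its next state is drawn from a distribution $Q^i$. The per-step cost is $c^i(x,a)$. Unless stated otherwise, $X^i_0\sim Q^i$.

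The following assumptions hold throughout.

**Assumption 1.** Each $P^i$ is stochastic monotone, and $P^i_{xy}=0$ for $y<x$.

**Assumption 2.** The functions $c^i(x,0)$, $c^i(x,1)$ and $c^i(x,0)-c^i(x,1)$ are non-decreasing in $x$.

These are the conditions used for the threshold results of [1], and all numerical examples there satisfy them.

The *age* of an arm is defined by $K_0=0$ and $K_{t+1}=(1-A_t)(K_t+1)$. Its last restart state is $S_t=X_{t-K_t}$. By Assumption 1, $X_t\ge S_t$.

### 2.2 The three observation models

Before choosing the actions at time $t$, the operator observes the following.

- **Model A:** nothing.
- **Model B:** the state $X^i_t$ of each arm with $K^i_t=0$.
- **Model F:** the state of every arm.

Policies may be history dependent and randomized. Let $c^i_{\max}=\max_{x,a}c^i(x,a)$. For a discount factor $\beta\in(0,1)$, the *saving* of a policy is

$$
(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^t\sum_{i=1}^n\big[c^i_{\max}-c^i(X^i_t,A^i_t)\big].
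$$

Let $V_A\le V_B\le V_F$ be the optimal savings in the three models.

**Problem 1.** How small can $V_A/V_F$ and $V_B/V_F$ be?

**Some remarks**

1. Maximizing the saving is the same as minimizing the cost in [1]. If a replacement costs no more than a step with a ruined machine, the baseline $\sum_ic^i_{\max}$ is the cost of a fleet left in ruin. For machines that are simply up or down, the saving is the uptime.
2. Ratios of the costs themselves are unbounded, as Section 5.1 shows.
3. The per-step saving of an arm decomposes as

$$
c_{\max}-c(x,a)=u(x)+(1-a)v(x)+ab, \tag{1}
$$

where $b=c_{\max}-c(d,1)$, $u(x)=c(d,1)-c(x,1)$ and $v(x)=b-[c(x,0)-c(x,1)]$. By Assumption 2, $u$ and $v$ are non-increasing. All three terms are non-negative, because $u(d)=0$ and $v(d)=c_{\max}-c(d,0)$.

### 2.3 Whittle's relaxation

Give each arm its own fully observed policy, and put $\alpha_i=(1-\beta)\mathbb E\sum_t\beta^tA^i_t$. Let $V_R$ be the largest total saving subject only to $\sum_i\alpha_i=m$. This is a linear program in the $2\sum_id^i$ discounted state-action frequencies, and $V_F\le V_R$ [3, 17]. By averaging, we may choose an optimal solution that treats identical arms identically.

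## 3. The value of observation for models A and B

### 3.1 Model A

Let $q=\min_iQ^i_1$, and suppose $q>0$. The following schedule uses only the frequencies of the optimal relaxed solution.

> **Algorithm 1: Interleaved schedule**
>
> 1. Draw $I$ with $\mathbb P(I=i)=\alpha_i/m$. Set $U_I=0$. Draw the other $U_i$ independently and uniformly from $[0,1]$.
> 2. For each $i$ with $\alpha_i>0$, give the label $i$ to the points $(j+U_i)/\alpha_i$, $j\in\mathbb Z$.
> 3. List the labels from left to right as $(\xi_l)_{l\in\mathbb Z}$, with $\xi_0$ at the origin.
> 4. At time $t$, activate $\xi_{mt},\dots,\xi_{mt+m-1}$. If these are not distinct, complete the set with the lowest-numbered other arms.

We consider two conditions.

- **(C1) Flat fee.** There is a constant $\kappa$ with $c^i(x,1)=c^i(x,0)+\kappa$ for all $i$ and $x$.
- **(C2) Replication.** Every arm belongs to a family of at least $m$ identical arms.

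Condition (C2) always holds when $m=1$.

**Theorem 1.**

1. *Under (C1) or (C2), Algorithm 1 saves at least $(1-e^{-q})V_R$. In particular,*
$$V_A\ge(1-e^{-q})V_F.$$
2. *Without either condition, $V_A\ge\frac{q}{1+q}V_R$.*
3. *For every $m$ and $q\in(0,1]$, the constant $1-e^{-q}$ cannot be increased, even for identical two-state arms satisfying both conditions.*

See Sections 4.2 and 5.1 for the proof.

When restarts are perfect, models A and B coincide. Under (C1) or (C2), monitoring can then multiply the saving by at most $e/(e-1)\approx1.58$.

### 3.2 Model B

By Theorem 1, model A has no guarantee that is independent of the restart distribution. One observation per restart removes this dependence.

> **Algorithm 2: Simulated monitoring**
>
> Given a policy $g$ for model F, keep a simulated state $\hat X^i_t$ for each arm.
>
> 1. If $K^i_t=0$, set $\hat X^i_t$ to the observed state. Otherwise, draw it from row $\hat X^i_{t-1}$ of $P^i$.
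> 2. Take the actions that $g$ prescribes for the simulated history.

**Theorem 2.**

1. *For every initial distribution, Algorithm 2 saves at least half as much as $g$. Hence*
$$V_B\ge\tfrac12V_F.$$
*This remains true under any constraint on the sequence of activated sets.*
2. *If a prescribed number $m_t$ of arms must be activated at time $t$, the constant $1/2$ cannot be increased.*

See Sections 4.3 and 5.2 for the proof.

With constant staffing, a large system can do better.

**Theorem 3.** *Let $\mu=\min\{m,n-m\}$. Then*

$$
\liminf_{\beta\uparrow1}V_B\ \ge\ \Big(1-\frac1e\Big)\Big(1-\frac{2+\sqrt{\ln\mu}}{\sqrt\mu}\Big)\limsup_{\beta\uparrow1}V_F .
$$

*The constant $1-1/e$ cannot be increased as $\mu\to\infty$.*

See Sections 4.4 and 5.1 for the proof. The error term does not depend on the state spaces, the costs or the lifetimes.

It is tempting to expect $V_B\ge(1-1/e)V_F$ in general. This is false when, as in [1], the arms may start in any known states.

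**Theorem 4.** *There is an instance with $n=4$, $m=2$, two-state arms and known initial states for which $V_B<(1-1/e)V_F$.*

See Section 5.3 for the proof.

## 4. Proof of main results

### 4.1 Preliminary results

Fix an arm. We treat the first two terms of (1) together. A *component* is one of the pairs

$$(\varphi,W_t)=(u,1)\qquad\text{or}\qquad(\varphi,W_t)=(v,1-A_t),$$

and it yields $W_t\varphi(X_t)$ at time $t$. By Assumption 1, $(P^k\varphi)(x)$ is non-increasing in both $x$ and $k$. Let $\mathcal F_t$ be the complete history of the system, including the actions at time $t$.

**Lemma 1.** *Under any policy, for all $t,k\ge0$,*

$$
\mathbb E\big[W_{t+k}\,\varphi(X_{t+k})\,\mathbb I\{K_{t+k}\ge k\}\mid\mathcal F_t\big]\le W_t\,(P^k\varphi)(X_t).
$$

*Proof.* For $k=0$ there is equality. For $k\ge1$, the indicator equals $\prod_{l=t}^{t+k-1}(1-A_l)$. Bound $W_{t+k}$ by one, and condition successively on $\mathcal F_{t+k-1},\dots,\mathcal F_t$. At step $l$, the factor $1-A_l$ ensures that the transition uses $P$. For $l>t$, we then bound this factor by one. What remains is $(1-A_t)(P^k\varphi)(X_t)$, and $1-A_t\le W_t$. ∎

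Put $f(k)=QP^k\varphi$, and define

$$
h(k)=(1-\beta)\sum_{t\ge0}\beta^tf(\min\{k,t\}),\qquad H(k)=\sum_{j<k}h(j).
$$

Both $f$ and $h$ are non-negative and non-increasing. The next lemma bounds what a monitored arm can yield in terms of these unobserved quantities.

**Lemma 2.** *Under any policy, let $R$, $\alpha$ and $\omega$ be the normalized discounted expectations of $W_t\varphi(X_t)$, $A_t$ and $W_t$. Then*

$$
R\le\alpha H(k)+\frac{\omega}{q}\,h(k)\qquad\text{for all }k\ge0. \tag{2}
$$

*Proof.* Times of age zero have discounted frequency $1-\beta+\beta\alpha$, and at such a time the state has law $Q$. By Lemma 1, times of age $j$ therefore contribute at most $(1-\beta+\beta\alpha)\beta^jf(j)$ to $R$.

For times of age at least $k$, apply Lemma 1 with lag $k$ and use

$$(P^k\varphi)(x)\le(P^k\varphi)(1)\le f(k)/q.$$

Writing $\Phi=\sum_{j<k}\beta^jf(j)$, we obtain

$$
R\le(1-\beta+\beta\alpha)\Phi+\frac\omega q\,\beta^kf(k).
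$$

Since $\omega\in\{1,1-\alpha\}$,

$$1-\beta+\beta\alpha=\alpha+(1-\alpha)(1-\beta)\le\alpha+\frac\omega q(1-\beta).$$

Finally, $h(k)=(1-\beta)\Phi+\beta^kf(k)$, and $\Phi\le H(k)$ because $h(j)\ge\beta^jf(j)$. This gives (2). ∎

**Lemma 3.** *Let $h\ge0$ be any bounded sequence, with partial sums $H(k)=\sum_{j<k}h(j)$. Suppose that $\alpha,\gamma>0$ and $R\le\alpha H(k)+\gamma h(k)$ for all $k$. Then*

$$
\alpha\,\mathbb EH(N_\lambda)\ge(1-e^{-\alpha\lambda/\gamma})R .
$$

*Proof.* The function $G(\lambda)=\mathbb EH(N_\lambda)$ satisfies $G(0)=0$ and $G'(\lambda)=\mathbb Eh(N_\lambda)$. Averaging the hypothesis gives $R\le\alpha G+\gamma G'$. Hence $e^{\alpha\lambda/\gamma}(R-\alpha G(\lambda))$ is non-increasing. ∎

### 4.2 Proof of Theorem 1, Parts 1 and 2

Fix an arm $i$ with $\alpha=\alpha_i>0$. For $t\in\mathbb Z$, let $\bar A_t$ indicate that $i$ occurs among $\xi_{mt},\dots,\xi_{mt+m-1}$. Let $\bar K_t$ be the number of consecutive times immediately before $t$ at which $\bar A=0$.

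**Lemma 4.** *Let $(W_t,\omega)=(1,1)$. If (C2) holds, also allow $(W_t,\omega)=(1-\bar A_t,1-\alpha)$. The law of $(W_t,\bar K_t)$ does not depend on $t$, and*

$$
\mathbb E[W_t\,h(\bar K_t)]\ge\alpha\,\mathbb EH(N_{\omega/\alpha}). \tag{3}
$$

*Under (C2), any $m$ consecutive labels are distinct, and $\mathbb E\bar A_t=\alpha$.*

*Proof.* If all the $U_j$ were uniform, the labeled points would form a simple stationary marked point process of intensity $m$. Step 1 of Algorithm 1 samples its Palm distribution, that is, its law as seen from a typical point. The Palm distribution is invariant under the shift to the next point [16, Ch. 1]. So $(\xi_l)$ is stationary, with $\mathbb P(\xi_l=i)=\alpha/m$.

Given $\xi_0=i$, let $L$ be the next index with label $i$. Between two successive points of arm $i$, arm $j\ne i$ has either $\lfloor\alpha_j/\alpha\rfloor$ or $\lceil\alpha_j/\alpha\rceil$ points, with mean $\alpha_j/\alpha$. These counts are independent. Thus $L$ is a sum of independent Bernoulli variables with total mean $m/\alpha$. By (F1) and (F2),

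$$L/m\le_{cx}N_{1/\alpha}.$$

Under (C2), at least $m-1$ of the counts are identically one. Then $L\ge m$, which proves the last assertion of the lemma. Moreover, $L-m$ is again a sum of independent Bernoulli variables, so

$$L/m-1\le_{cx}N_{(1-\alpha)/\alpha}.$$

Decompose according to the last occurrence of $i$. The probability that $i$ occurs among $mk$ consecutive labels is

$$
\frac\alpha m\sum_{l<mk}\mathbb P(L>l)=\alpha\,\mathbb E\min\{L/m,k\}.
$$

This is $\mathbb P(\bar K_t<k)$. Under (C2), subtracting the formula for one time step from the formula for $k+1$ time steps gives

$$
\mathbb P(\bar A_t=0,\ \bar K_t<k)=\alpha\,\mathbb E\min\{L/m-1,k\}.
$$

Since $\min\{\cdot,k\}$ is concave, (3) follows with $\mathbb I\{\cdot<k\}$ in place of $h$. For a constant sequence, (3) is an equality. The sequence $h$ is a non-negative combination of these. ∎

**Part 1.** Let $R$ be the value of a component in the optimal relaxed solution. Under (C1) consider only the $u$-component, and under (C2) consider both.

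The schedule is independent of the states, so the component yields $\mathbb E[W_tf(K_t)]$ at time $t$. We have $K_t\le\min\{\bar K_t,t\}$, and under (C2) also $A_t=\bar A_t$. By stationarity and the definition of $h$, the discounted yield is at least $\mathbb E[W_0h(\bar K_0)]$.

Apply Lemmas 2, 3 and 4 with $\gamma=\omega/q$ and $\lambda=\omega/\alpha$. They show that this yield is at least $(1-e^{-q})R$.

Two boundary cases remain. If $\omega=0$, then $R=0$. If $\alpha=0$, the yield is at least $\lim_kh(k)$, which is at least $qR$ by (2).

Under (C2), the third term of (1) contributes $\alpha b$, as in the relaxed solution. Under (C1), every arm has $v\equiv\max\{\kappa,0\}$ and $b=\max\{-\kappa,0\}$. The last two terms of (1) then total $(n-m)v+mb$ in both solutions. Summing over the arms proves Part 1. ∎

**Part 2.** The vector $(\alpha_i)$ lies in $[0,1]^n$ and has integer sum $m$. It is therefore the vector of inclusion probabilities of a random $m$-subset. Activate an independent copy of this subset at each time.

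For $\alpha>0$, the stationary age satisfies $\mathbb P(\bar K=j)=\alpha(1-\alpha)^j$ and is independent of the current action. A component therefore yields $Y=\omega\,\mathbb Eh(\bar K)$. Also,

$$
\alpha\,\mathbb EH(\bar K)=\alpha\sum_jh(j)(1-\alpha)^{j+1}=(1-\alpha)\mathbb Eh(\bar K)\le Y.
$$

Averaging (2) over $k=\bar K$ gives $R\le Y+Y/q$. The case $\alpha=0$ and the term $\alpha b$ are handled as above. ∎

### 4.3 Proof of Theorem 2, Part 1

The simulated states and the actions have the same joint law as the true states and actions under $g$. So Algorithm 2 obeys every constraint that $g$ obeys, and it earns the same amount from the third term of (1).

A restart forgets the previous state. Hence the true passive transitions are independent of everything the operator sees. Given the simulated history, the true state has law $\delta_{S_t}P^{K_t}$. Under Algorithm 2, a component therefore yields

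$$
Y=(1-\beta)\sum_t\beta^t\,\mathbb E^g\big[W_t\,(P^{K_t}\varphi)(S_t)\big].
$$

To bound its yield $R$ under $g$, we look back from each time to the midpoint of the current age. Every age has a unique representation $j+k$ with $k\in\{j,j+1\}$. Thus

$$
R=(1-\beta)\sum_{t,j\ge0}\ \sum_{k\in\{j,j+1\}}\beta^{t+k}\,\mathbb E^g\big[\mathbb I\{K_t=j\}\,W_{t+k}\,\varphi(X_{t+k})\,\mathbb I\{K_{t+k}\ge k\}\big].
$$

Apply Lemma 1. Since $k\ge j$ and $X_t\ge S_t$, we have $(P^k\varphi)(X_t)\le(P^j\varphi)(S_t)$. Together with $\beta^k\le1$, this gives $R\le2Y$. ∎

### 4.4 Proof of the bound in Theorem 3

Write $\eta=(2+\sqrt{\ln\mu})/\sqrt\mu$. We may assume $\eta<1$.

**Step 1: A bound for each restart state.** Fix $\delta\in(0,1)$. With probability $\delta$, replace the optimal relaxed solution by the one that activates each arm independently with probability $m/n$. The saving is at least $(1-\delta)V_F$, and now $\alpha_i\ge\delta m/n$.

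Fix an arm and a state $s$ with $Q_s>0$. Let $\pi_s$ be the discounted frequency of $\{A_t=0,\ S_t=s\}$. Let $R_s$ be the part of a component's yield earned while $S_t=s$. Take a sequence $\beta\uparrow1$ along which $V_F$ tends to its upper limit and all these quantities converge. We keep the same symbols for the limits. Then $\sum_i\alpha_i=m$ and $\sum_s\pi_s=1-\alpha$.

Put $f_s(k)=(P^k\varphi)(s)$ and $F_s(k)=\sum_{j<k}f_s(j)$. Restarts in state $s$ have limiting frequency $\alpha Q_s$, and each is followed by at most one active step before the next restart. Split at age $k$ as in Lemma 2, now using $X_t\ge S_t$. This gives

$$
R_s\le\alpha Q_sF_s(k)+\omega_sf_s(k), \tag{4}
$$

where $\omega_s=\pi_s$ for the $v$-component and $\omega_s=\pi_s+\alpha Q_s$ for the $u$-component.

**Step 2: Virtual cycles.** A virtual cycle consists of one active step, a restart state $s\sim Q$, and then $Z$ passive steps. Given $s$, the length $Z$ is Poisson with mean $\pi_s/(\alpha Q_s)$. The mean cycle length is $1/\alpha$.

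Credit the cycle with $b$, with $v$ at ages $0,\dots,Z-1$, and with $u$ at ages $0,\dots,Z$. The last $u$-term is earned whichever action is taken at that time. Per unit time, the two components yield

$$\sum_s\alpha Q_s\,\mathbb E[F_s(Z)\mid s]\quad(\varphi=v),\qquad \sum_s\alpha Q_s\,\mathbb E[F_s(Z+1)\mid s]\quad(\varphi=u).$$

The sequence $F_s$ is concave, and $1+N_\lambda\le_{cx}N_{1+\lambda}$ by (F1). By (4) and Lemma 3, each sum is at least $(1-1/e)\sum_sR_s$. Terms with $\omega_s=0$ have $R_s=0$.

**Step 3: A feasible policy.** Run an independent stationary sequence of virtual cycles for each arm. Mark each cycle independently with probability $1-\varepsilon$, where $\varepsilon=\sqrt{(\ln\mu)/\mu}$.

- A marked cycle whose active step is at time $t\ge0$ is *opened* if at most $m$ marked cycles have their active step at $t$. The arm is then activated, and the observed state serves as $s$. For all other cycles, $s$ is simulated.
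- An opened cycle is *protected* if at most $n-m$ marked cycles are in their passive phase at time $t+1$. Its arm is then kept passive for the $Z$ passive steps.

At most $m$ arms are required to be active at any time. At most $n-m$ are required to be passive. To see this, take the current protected passive phase that began last: all the others were counted when it began. The remaining arms can therefore be assigned so that exactly $m$ are active.

Each $s$ is a fresh draw from $Q$, whether observed or simulated. So the virtual processes remain independent. Condition on the process of one arm. The contributions of the other arms to the two counts above are sums of independent Bernoulli variables, with means at most $(1-\varepsilon)m$ and $(1-\varepsilon)(n-m)$.

By Chernoff's bound, such a sum with mean at most $(1-\varepsilon)M$ reaches $M$ with probability at most $e^{-M\varepsilon^2/2}$. Given its $s$ and $Z$, a cycle is thus protected with probability at least

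$$
(1-\varepsilon)\big(1-2e^{-\mu\varepsilon^2/2}\big)\ge1-\eta.
$$

A protected cycle earns its full credit, and all other savings are non-negative. Discounting within a cycle disappears as $\beta\uparrow1$, by monotone convergence. Hence

$$\liminf_{\beta\uparrow1}V_B\ge(1-\eta)(1-1/e)(1-\delta)\limsup_{\beta\uparrow1}V_F.$$

Let $\delta\downarrow0$. ∎

## 5. Worst-case instances

All arms in this section have two states, *up* and *down*, and a passive arm that is down stays down. Assumptions 1 and 2 hold in each instance.

### 5.1 Sharpness in Theorems 1 and 3

Take $n=m\ell$ identical arms. An arm saves one when it is up, under either action. A restart produces the up state with probability $q$. A passive up arm fails with probability $p=q/\ell$.

In model A, an arm of age $k$ is up with probability $q(1-p)^k$. At a time $t\ge\ell$, at most $m$ arms have any given age $k<\ell$. The expected number of up arms is therefore at most

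$$
mq\sum_{k<\ell}(1-p)^k=n\big[1-(1-q/\ell)^\ell\big].
$$

In model F, serve down arms first, and let $D_t$ be their number. Given the past,

$$
D_{t+1}=(D_t-m)^++\mathrm{Bin}(m,1-q)+\mathrm{Bin}(n-\max\{D_t,m\},p),
$$

with independent binomials. This has mean $(1-p)\max\{D_t,m\}$ and variance at most $m$. Hence

$$\mathbb ED_{t+1}^2\le(1-p)\mathbb ED_t^2+m^2+m,$$

and so $\limsup_t\mathbb ED_t^2\le(m^2+m)/p\le2n^2/(q\ell)$. For $\ell>2/q$, it follows that

$$
\limsup_{\beta\uparrow1}\frac{V_A}{V_F}\le\frac{1-(1-q/\ell)^\ell}{1-\sqrt{2/(q\ell)}}.
$$

The right side tends to $1-e^{-q}$ as $\ell\to\infty$, uniformly in $m$. This proves Part 3 of Theorem 1. For $q=1$ we have $V_A=V_B$, which gives the sharpness in Theorem 3. ∎

### 5.2 Proof of Theorem 2, Part 2

Take $n$ arms that start up, fail with probability $p$ per passive step, and are always down after a restart. An arm saves one when it is up and passive. Let $m_t=n-\lfloor n(1-p)^t\rfloor$.

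In model B, a passive arm is up at time $t$ with conditional probability at most $(1-p)^t$. The expected saving at time $t$ is therefore at most $n(1-p)^{2t}$.

In model F, keep as many up arms passive as allowed. By induction on $t$ and the law of large numbers, the saving at time $t$, divided by $n$, tends to $(1-p)^t$. Thus

$$
\limsup_{n\to\infty}\frac{V_B}{V_F}\le\frac{1-\beta(1-p)}{1-\beta(1-p)^2}.
$$

Letting $\beta\uparrow1$ and then $p\downarrow0$ gives $1/2$. ∎

### 5.3 Proof of Theorem 4

Each arm saves one when it is up and passive. Let $\sigma=e-2$, $M_1=M^2$, $M_2=M$ and $\beta=1-\delta/L$.

- Arms $j=1,2$ are *fast*. They start down. When up and passive, they stay up with probability $e^{-1/M_j}$. A restart produces the up state with probability $1/(\sigma M_j)$.
- Arms 3 and 4 are *slow*. They start up. When passive, they stay up with probability $e^{-1/L}$. A restart always produces the down state.

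We fix a small $\delta>0$, let $L\to\infty$, and then let $M\to\infty$. The value of $\sigma$ makes the ratio exactly $1-1/e$ once the slow arms are gone. The additional loss comes from not knowing when to give them up.

**Upper bound for model B.** For $w\in(0,1)$, put

$$
\psi(w)=1-w+w\ln w=\max_{x\ge0}\,(1-e^{-x}-wx).
$$

A *run* of a fast arm is a maximal stretch of passive steps beginning with an observed up state. Given all observations and actions, $z$ consecutive steps of a run of arm $j$ save at most

$$
\sum_{k<z}e^{-k/M_j}\le(1+1/M)\big[wz+M_j\psi(w)\big].
$$

Up to the factor $1+1/M$, we may therefore charge $w$ for each step of a run, plus a lump sum $M_j\psi(w)$.

Replace discounting by an independent horizon $T$ with $\mathbb P(T>t)=\beta^t$. Let $J_t$ be the number of slow arms activated at or before time $t$. At most $J_t$ fast arms are passive at time $t$. Split time into three phases according to $J_t$.

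Runs present at the first step of a phase incur lump sums totaling $O(M^2)$. Every other run follows an active step of the same phase that produced the up state. In expectation, its lump sum is covered by charging $\psi(w)/\sigma$ to each active step of the arm.

- *Phase 0.* The fast arms save nothing. Put $g_0=0$.
- *Phase 2.* Use $w=1/e$ for both arms. Since $\psi(1/e)/\sigma=1/e$, the charge per step is at most $g_2=2/e$.
- *Phase 1.* Use $w=0.55$ for arm 1 and $w=1/e$ for arm 2. If a run of arm 2 begins just after a step in a run of arm 1, then that run of arm 1 has ended. In this case, add the lump sum $M\sigma/e$ of arm 2 to that of arm 1. A step in a run of arm 1 is now charged $0.55$. Any other step is charged at most
$$
\frac{\psi(0.55)}{\sigma}+\frac1{eM}+\frac1e<0.55\qquad(M\ge30).
$$
Put $g_1=0.55$.

A slow arm that has never been activated is up with conditional probability $e^{-t/L}$. Hence

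$$
\frac{V_B}{1-\beta}\le\Big(1+\frac1M\Big)\sum_t\beta^t\max_{j\in\{0,1,2\}}\big[g_j+(2-j)e^{-t/L}\big]+O(M^2).
$$

The maximum is at most $g_2+(e^{-t/L}-g_1)^++(e^{-t/L}-g_2+g_1)^+$. Also, $\sum_t(e^{-t/L}-w)^+\le L\psi(w)+1$. Since

$$\psi(0.55)+\psi(2/e-0.55)=0.6227\ldots,$$

we obtain

$$
\limsup_{M\to\infty}\limsup_{L\to\infty}V_B\le\frac2e+0.63\,\delta. \tag{5}
$$

**Lower bound for model F.** Keep each slow arm passive while it is up. Give the remaining passive places to fast arms that are up, with priority to arm 1. Fill any place left over with a slow arm that is down.

Let $a=1/(e-1)$. As $M\to\infty$, an unconstrained fast arm is up for a fraction $1/(1+\sigma)=a$ of the time. When only one passive place is available, arm 2 operates during the down periods of arm 1. These have mean length $\sigma M^2$, whereas arm 2 approaches equilibrium on the scale $M$. So arm 2 saves at the limiting rate $(1-a)a$.

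With zero, one or two slow arms down, the limiting total rates are therefore

$$2,\qquad 1+2a-a^2,\qquad 2a.$$

Within each of these periods, the fast arms form a finite Markov chain with one recurrent class, independent of the period's length. Their expected saving differs from rate times length by an amount bounded independently of $L$.

At time $xL$, no slow arm is down with probability $e^{-2x}$, and exactly one is down with probability $2e^{-x}-2e^{-2x}$. Integrating against $\delta e^{-\delta x}dx$ gives

$$
\liminf_{M\to\infty}\liminf_{L\to\infty}V_F\ge2a+\delta\left[\frac{2-2a}{2+\delta}+\frac{2(1-a^2)}{(1+\delta)(2+\delta)}\right].
$$

Now $(1-1/e)\,2a=2/e$. As $\delta\downarrow0$, the bracket multiplied by $1-1/e$ tends to

$$(1-1/e)(2-a-a^2)=0.6822\ldots$$

For small $\delta$, the iterated lower limit of $(1-1/e)V_F$ is thus at least $2/e+0.68\,\delta$. Comparing with (5) proves the theorem. ∎

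## 6. Conclusion

We compared the two partial observation models of [1] with full observation. Without observations, the worst-case loss is governed by the quality of the replacements: under (C1) or (C2), the guaranteed fraction of the saving is exactly $1-e^{-q}$. Inspecting each replacement once guarantees one half of the saving, whatever its quality, and $1-1/e$ in the limit of large systems and long horizons.

Two constants remain undetermined. For model A with several servers and neither (C1) nor (C2), the worst-case ratio lies in $[q/(1+q),\,1-e^{-q}]$. For model B with constant staffing and arbitrary known initial states, it lies in $[1/2,\,1-1/e)$. Our guarantees concern the optimal policies and the policies constructed above. We make no corresponding claim for the Whittle index policy.

## References

[1] N. Akbarzadeh, A. Mahajan, Two families of indexable partially observable restless bandits and Whittle index computation, arXiv preprint, April 2021.

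[2] N. Akbarzadeh, A. Mahajan, Restless bandits with controlled restarts: Indexability and computation of Whittle index, IEEE CDC, 2019.

[3] P. Whittle, Restless bandits: Activity allocation in a changing world, J. Appl. Probab. 25A (1988).

[4] K. Avrachenkov, A. Piunovskiy, Y. Zhang, Threshold structure of optimal policies in restart POMDPs, arXiv:2608.10936, 2026.

[5] K. J. Åström, B. Bernhardsson, Comparison of Riemann and Lebesgue sampling for first order stochastic systems, IEEE CDC, 2002.

[6] B. de Jonge, R. Teunter, T. Tinga, The influence of practical factors on the benefits of condition-based maintenance over time-based maintenance, Reliab. Eng. Syst. Saf. 158 (2017).

[7] R. E. Barlow, F. Proschan, Statistical Theory of Reliability and Life Testing, Holt, Rinehart and Winston, 1975.

[8] M. Brown, N. R. Chaganty, On the first passage time distribution for a class of Markov chains, Ann. Probab. 11 (1983).

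[9] A. Asadpour, H. Nazerzadeh, Maximizing stochastic monotone submodular functions, Management Sci. 62 (2016).

[10] A. Gupta, V. Nagarajan, S. Singla, Adaptivity gaps for stochastic probing: Submodular and XOS functions, SODA, 2017.

[11] D. Bradac, S. Singla, G. Zuzic, (Near) optimal adaptivity gaps for stochastic multi-value probing, APPROX/RANDOM, 2019.

[12] S. Guha, K. Munagala, P. Shi, Approximation algorithms for restless bandit problems, J. ACM 58 (2010).

[13] R. Kleinberg, N. Immorlica, Recharging bandits, FOCS, 2018.

[14] O. Papadigenopoulos, C. Caramanis, S. Shakkottai, Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret, NeurIPS, 2022.

[15] Y. Hong, Q. Xie, Y. Chen, W. Wang, Restless bandits with average reward: Breaking the uniform global attractor assumption, NeurIPS, 2023.

[16] F. Baccelli, P. Brémaud, Elements of Queueing Theory, 2nd ed., Springer, 2003.

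[17] E. Altman, Constrained Markov Decision Processes, Chapman & Hall/CRC, 1999.
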